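# Approximating Worst Cases in Distributed Greedy Submodular Maximization Within a Small Polynomial Factor Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For monotone submodular objectives and adversarial tie-breaking, the worst-case ratio of the distributed greedy strategy on an arbitrary acyclic information graph with $n$ agents is given by an exponentially large linear program, due to Downie, Gharesifard and Smith. We ask how much can be saved by accepting an approximate answer. We prove that, for an absolute constant $\varepsilon>0$, approximating the ratio within a factor $n^\varepsilon$ is PSPACE-complete. With no complexity assumption, we construct graphs on which every relaxation that keeps at most $2^{n^\varepsilon}$ of the program's submodularity constraints errs by a factor $n^\varepsilon$. Finally, approximation within $n^{1-\eta}$ is NP-hard for every fixed $\eta\in(0,1)$.**

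## I. Introduction

Submodular functions model objectives in which an action is worth less when more actions have already been taken. If agents choose one action each, greedily and in turn, they obtain at least half of the optimum of a monotone submodular objective [1]. If each agent observes only some of its predecessors, the guarantee depends on the graph of observations [2], [3].

Downie, Gharesifard and Smith [4] showed that the exact guarantee for $n$ agents is given by a linear program with $4^n$ variables, and they identified its size as the drawback of their method. A designer comparing networks may be content with a rough value. This raises the following question: can the program be replaced by something much smaller if a large error is tolerated?

In this work, we answer the question negatively for general graphs. The closest earlier result is [3, Theorem 1], which would determine the guarantee within a factor two from the fractional independence number. One half of that statement does not hold in general (Remark IV.2), so hardness cannot be deduced from it. Related lower bounds concern extending partial functions to submodular ones. The large obstructions of [5] specify exponentially many values, and [6] leaves the complexity of extension unresolved. PSPACE-hardness of approximation for stochastic optimization problems appears in [7].

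Our proofs borrow several ideas. Graphs of consistent local views of a proof come from [8], and randomizing those views comes from [9]. We arithmetize formulas as in [10], [11], and our use of random curves is modeled on [12]. The upper bound is an application of multiplicative weights [13].

*Statement of Contributions:* We show that approximating the worst-case ratio is PSPACE-hard within a factor $n^\varepsilon$, and possible in polynomial space within a factor $1+1/\mathrm{poly}(n)$ (Theorem V.3). We then show, unconditionally, that on certain graphs no choice of $2^{n^\varepsilon}$ submodularity constraints approximates the program of [4] better than within $n^\varepsilon$ (Theorem VI.1). Lastly, we prove NP-hardness for the nearly trivial factor $n^{1-\eta}$ (Theorem VI.2). The constant $\varepsilon$ is small and we do not optimize it. The graphs we construct have unbounded degree.

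## II. Preliminaries

Write $[k]=\{1,\dots,k\}$, $S+x=S\cup\{x\}$, and $h(Y|S)=h(Y\cup S)-h(S)$. A *polymatroid* on a finite set $V$ is a monotone submodular function with $h(\emptyset)=0$. Submodularity is equivalent to the *elementary inequalities*

$$h(S+x)+h(S+y)-h(S)-h(S+x+y)\ge 0 \tag{1}$$

for distinct $x,y\notin S$. Indeed, each inequality $h(S)+h(T)\ge h(S\cap T)+h(S\cup T)$ is a sum of at most $|V|^2$ of them. For a polymatroid and arbitrary sets, we have

$$\sum_i h(Y_i\,|\,Y_1\cup\dots\cup Y_{i-1})\le h(V), \tag{2}$$

$$h(Q|N)\le h(Q\,|\,Y\cup Y')+h(Y|N)+h(Y'|N). \tag{3}$$

We use three standard tools.

1. *Proofs of proximity* [14], [15]. There are a constant $\delta_0>0$ and a polynomial-time algorithm that converts a Boolean circuit with inputs $y$ into a 3-CNF formula in variables $(y,z)$, with two properties. Every accepted $y$ extends to a satisfying assignment. If $(y,z)$ satisfies more than a $1-\delta_0$ fraction of the clauses, then $y$ is within relative Hamming distance $1/100$ of an accepted input.
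2. *Codes* [16, Ch. 19]. Binary linear codes of polynomial length and relative distance at least $1/4$ can be constructed in polynomial time. We write $E$ for the encoding map.
3. *Expanders* [16, Ch. 21]. For every $\zeta>0$ there is a $D$ such that $D$-regular multigraphs on any number of vertices, with all nontrivial normalized eigenvalues in $[-\zeta,\zeta]$, can be constructed in polynomial time.

## III. Repairing Set Functions

Any set function becomes submodular after adding a large enough strictly submodular function [17]. We need a version whose cost can be much smaller than $|V|$.

Give each $x\in V$ a *signature* $\tau(x)\subseteq U$, where $u=|U|\ge1$, and put $\tau(S)=\bigcup_{x\in S}\tau(x)$. Call $x\notin S$ *silent* for $S$ if $\tau(x)\subseteq\tau(S)$. Let $\phi_u(k)=k(2u+1-k)$.

**Lemma III.1.** *Let $g=H+\psi$, where $H$ is a polymatroid, $\psi\ge0$ and $\psi(\emptyset)=0$. Suppose that whenever $x$ is silent for $S$, we have $g(x|S)\ge0$ and $g(x|S)\ge g(x|S+y)$ for all $y\notin S+x$. For $M\ge1$, define*

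$$h(S)=g(S)+M\phi_u(|\tau(S)|).$$

*If $\psi\le M$, then:*

*(i) $h$ is a polymatroid and $h(V)\le H(V)+3Mu^2$;*

*(ii) $h(x|S)=g(x|S)$ if $x$ is silent for $S$, and $h(x|S)\ge1$ for every other $x\notin S$.*

*Each elementary inequality for $h$, each bound on a marginal, and the bound on $h(V)$ need $\psi\le M$ only on the sets that occur in them.*

*Proof.* The increments of $\phi_u$ on $\{0,\dots,u\}$ are $2u,2u-2,\dots,2$. If $x$ is silent, the added term does not change. Otherwise $h(x|S)\ge -M+2M$. This proves (ii) and monotonicity. Also, $h(V)\le H(V)+M+Mu(u+1)$.

If $x$ or $y$ is silent for $S$, the added terms in (1) cancel and the hypothesis applies. Suppose neither is silent. The gain in $\phi_u$ from adding $x$ to $S$ is a nonempty sum of consecutive increments. The gain from adding $x$ to $S+y$ has no more terms and starts strictly later, so it is smaller by at least $2$. The added term therefore contributes at least $2M$ to (1), while $\psi$ contributes at least $-2M$ and $H$ at least zero. ■

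## IV. Distributed Submodular Maximization

### A. Problem Definition

Let $\mathcal G$ be a directed acyclic graph on a set $V$ of $n$ agents, with in-neighbor sets $\mathcal N(i)$. The agents have disjoint action sets, and $f$ is a polymatroid on their union. Agent $i$ chooses an action $x_i$ of largest marginal value given $\{x_j:j\in\mathcal N(i)\}$, with ties broken adversarially. The ratio $\gamma(\mathcal G)$ is the infimum of the greedy value divided by the optimal value, over all instances with positive optimum.

Let $A=\{o_i:i\in V\}$ and $B=\{g_i:i\in V\}$ be disjoint, $X=A\cup B$, and $B_i=\{g_j:j\in\mathcal N(i)\}$. By [4, Theorem V.1], $1/\gamma(\mathcal G)$ is the optimum of

$$\begin{aligned}
\max\ \ &v_A\\
\text{s.t.}\ \ &v_S+v_T\ge v_{S\cap T}+v_{S\cup T} &&(S,T\subseteq X),\\
&v_X\ge v_{X\setminus\{x\}} &&(x\in X),\\
&v_{B_i+g_i}\ge v_{B_i+o_i} &&(i\in V),\\
&v_\emptyset=0,\quad v_B=1.
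\end{aligned} \tag{4}$$

To *approximate within* $\rho$ is to output a number in $[\gamma,\rho\gamma]$. The corresponding decision problem, $\mathrm{Gap}(\rho)$, takes a graph and a rational $\nu$ and asks to distinguish $\gamma(\mathcal G)\ge\nu$ from $\gamma(\mathcal G)<\nu/\rho(n)$.

### B. Performance Guarantees

Let $\beta(\mathcal G)$ be the maximum of $\sum_i h(i|\mathcal N(i))$ over polymatroids on $V$ with $h(V)=1$. Then $1\le\beta\le n$. Both steps in the next proof appear in [3].

**Lemma IV.1.** $\beta(\mathcal G)\le1/\gamma(\mathcal G)\le\beta(\mathcal G)+1$.

*Proof.* Let $S=\{x_i\}$ be greedy, let $\{x_i^*\}$ be optimal, and let $h$ be the restriction of $f$ to $S$. Submodularity and the greedy rule give

$$f(\{x_i^*\}_i)\le f(S)+\sum_i f(x_i^*|S)\le f(S)+\sum_i h(i|\mathcal N(i)).$$

Conversely, given $h$, let agent $i$ choose between $g_i$ and $o_i$, and put $f(S)=h(\{i:g_i\in S\})+\sum_{o_i\in S}h(i|\mathcal N(i))$. Then $B$ is a greedy solution, and comparing it with $A$ gives the left inequality. ■

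**Remark IV.2.** Theorem 1 of [3] states that $1/(\alpha^*+1)\le\gamma\le1/\alpha^*$, where $\alpha^*$ is the fractional independence number. This would put a factor-two approximation within reach of an NP oracle, so we explain why there is no conflict with our result.

Orient a five-cycle as $(1,2),(1,4),(3,4),(2,5),(3,5)$. If $h(V)=1$, its five marginals sum to at most

$$h(\{1,2\})+h(\{3\})+2-h(\{1,3\})-h(\{2,3\})\le2.$$

Three disjoint copies thus have $\gamma\ge1/7>2/15=1/\alpha^*$. The lower bound in [3] is unaffected.

### C. Linear Programming in Polynomial Space

**Proposition IV.3.** *The ratio $\gamma(\mathcal G)$ can be computed within additive error $1/k$ in space polynomial in $n$ and $k$.*

*Proof.* Let $\eta=1/(6n^2k)$, and let $\nu\in[0,1]$ be a multiple of $\eta$. Work in the box $0\le v\le1$, $v_\emptyset=0$. Consider the elementary inequalities, the monotonicity and greedy rows of (4), and the rows $v_A\ge1$ and $v_B\le\nu$. Write these as $a_j(v)\ge0$ for $j\in[J]$, where $J=2^{O(n)}$ and $|a_j|\le2$ on the box.

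If $\nu\ge\gamma$, this system is feasible: divide an optimum of (4) by $v_A$ and truncate at $1$. Conversely, suppose $a_j(v)\ge-\eta$ for all $j$. Then

$$v'_S=v_S+\eta\,\phi_{2n}(|S|)+\eta|S\cap B|$$

satisfies all inequalities of (4), with $v'_A\ge1$ and $0<v'_B\le\nu+6n^2\eta$. Hence $\gamma\le\nu+1/k$.

Put $\zeta=\eta/8$ and $T=\lceil16\ln J/\eta^2\rceil$. For $s=1,\dots,T$, let $w_j^s=\prod_{r<s}(1-\zeta a_j(v^r))$, and let $v^s$ be a vertex of the box maximizing $\sum_jw_j^sa_j(v)$. Accept $\nu$ if the average $\bar v$ of these vertices has $a_j(\bar v)\ge-\eta$ for all $j$.

If the system is feasible, the total weight never increases, so $w_j^{T+1}\le J$. Using $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, we obtain

$$a_j(\bar v)\ge-4\zeta-\frac{\ln J}{\zeta T}\ge-\eta.$$

The least accepted $\nu$ is therefore within $1/k$ of $\gamma$.

Each bit $v^s_S$ is determined by the sign of one coefficient of the weighted sum. Recomputing earlier bits whenever they are needed gives a recursion of depth $T$ on rationals of polynomial length. This takes polynomial space. ■

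## V. Hardness of Approximating Worst Cases

### A. Information Graph Construction

We reduce from a problem about splitting a secret into two shares.

**Definition V.1** (Sharing problem)**.** Let $2\le L\le K$ and $q=K^2$. A *sharing problem* is a list of Boolean circuits $R_1,\dots,R_q$ of size at most $L$, each reading two strings of a common length, called *shares*. A triple $(\lambda_1,\lambda_2,c)$ is *valid* if $R_c$ accepts $(\lambda_1,\lambda_2)$.

- The problem is *hiding* if there are distributions $\mu_c$ on the pairs accepted by $R_c$ such that neither marginal depends on $c$.
- A set of valid triples *leaks* if there are lists $\Lambda_1(\lambda),\Lambda_2(\lambda)\subseteq[q]$, each of size at most $L$, with $c\in\Lambda_1(\lambda_1)\cup\Lambda_2(\lambda_2)$ for every triple in the set.

We first make validity locally testable by colorings with colors $0,1,2$.

**Lemma V.2.** *For an absolute constant $\delta\in(0,1/2)$, one can construct in polynomial time loopless multigraphs $T_1,\dots,T_q$ on a common vertex set $W=W_1\sqcup W_2\sqcup W_3$. Each has edges numbered $1,\dots,e$, and $|W|,e=L^{O(1)}$. The sets $W_1,W_2$ are copies of the positions of the code $E$, and the following hold.*

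*(a) If $(\lambda_1,\lambda_2,c)$ is valid, $T_c$ has a proper coloring equal to $E(\lambda_j)$ on $W_j$ for $j=1,2$.*

*(b) Suppose a partial coloring gives two different colors to the ends of more than $(1-\delta)e$ edges of $T_c$. Then there are a valid triple $(\lambda_1,\lambda_2,c)$ and a permutation $\pi$ of the colors such that, for $j=1,2$, the coloring is defined and equals $\pi\circ E(\lambda_j)$ on at least $19/20$ of $W_j$.*

*(c) For $j=1,2$, any set containing at least $1/20$ of $W_j$ meets at least $\delta e$ edges of $T_c$.*

*Proof.* Apply a proof of proximity to the circuit that accepts exactly the pairs $(E(\lambda_1),E(\lambda_2))$ with $(\lambda_1,\lambda_2,c)$ valid. Then apply the usual reduction from 3-SAT to 3-coloring. It has a palette triangle $p_0p_1p_2$, a triangle $y\bar yp_2$ for each variable, and a constant-size gadget for each clause. A proper coloring of the triangles extends over a gadget exactly when some literal of the clause has the color of $p_1$.

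Give each gadget its own copies of the edges of the palette and of its variables' triangles. Add the edge $yp_2$ for every input variable $y\in W_1\cup W_2$. Repeat edges uniformly within the two kinds, so that the added edges form half of the total. Properties (a) and (c) follow.

In (b), all but an $O(\delta)$ fraction of the gadgets are completely and properly colored. In particular the palette is, and we let $\pi(i)$ be the color of $p_i$. Setting a variable true when its color is $\pi(1)$ satisfies all but an $O(\delta)$ fraction of the clauses. For small $\delta$, the input is therefore within distance $1/50$, on each half, of an accepted pair. All but an $O(\delta)$ fraction of the input vertices have color $\pi(0)$ or $\pi(1)$, which gives (b).

Finally, equalize the sizes by adding isolated vertices and repeating edge lists cyclically. This changes each edge's share by at most a factor two. ■

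Let $P$ be the set of walks $p=(p_1,\dots,p_t)$ in an expander on $[e]$ with $\zeta=\delta/4$. We can choose $t=O(\log K)$ so that, whenever at least $t/3$ of the sets $A_1,\dots,A_t\subseteq[e]$ have size at most $(1-\delta)e$,

$$|\{p\in P:p_a\in A_a\text{ for all }a\}|\le K^{-12}|P|. \tag{5}$$

Indeed, one step of the walk followed by projection onto $A_a$ has operator norm at most $\min\{1,\sqrt{|A_a|/e}+\delta/4\}$. The fraction of walks in (5) is thus at most $(1-\delta/4)^{t/3}$. Taking singletons in (5) shows that $|P|\ge K^{12}$.

*Agents.* An agent $x$ consists of:

- a *layer* $c(x)\in[q]$;
- a *cell* $(b_1(x),b_2(x))\in[K]^2$;
- a walk $p(x)\in P$;
- for each $a\in[t]$, one of the six proper colorings of the ends of edge $p_a(x)$ of $T_{c(x)}$.

There are $n=\theta|P|$ agents, where $\theta=K^46^t$. The agents with a given layer and cell form a *group*.

An agent makes the *claim* $(a,w,\kappa)$ if its $a$th coloring gives vertex $w$ the color $\kappa$. Two claims *clash* if they differ only in the color. Let $\tau_j(x)$ be the set of claims of $x$ about $W_j$.

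*Edges.* Agents $x$ and $y$ are *compatible* if both of the following hold.

1. For $j=1,2$, if $b_j(x)=b_j(y)$, then $\tau_j(x)$ and $\tau_j(y)$ do not clash.
2. If $c(x)=c(y)$, then they lie in the same group and none of their claims clash.

Order the agents by layer, and arbitrarily within a layer. In $\mathcal G$, each agent observes all earlier agents compatible with it. Note that distinct compatible agents in one layer have distinct walks.

### B. Main Result

**Theorem V.3.** *There is an absolute constant $\varepsilon>0$ such that $\mathrm{Gap}(n^\varepsilon)$ is PSPACE-hard under deterministic polynomial-time reductions. For every fixed $k$, $\mathrm{Gap}(1+n^{-k})$ is in PSPACE. In particular, $\mathrm{Gap}(\rho)$ is PSPACE-complete for $\rho=n^\varepsilon$ and for every constant $\rho>1$.*

The proof rests on the next lemma. Informally, making every agent's marginal at least one costs about $|P|$ per layer when the problem is hiding. When it leaks, each row and column of cells pays only for the few layers listed by its share.

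**Lemma V.4.** *There is an absolute constant $C\ge1$ such that $n\le K^C$, the graph $\mathcal G$ can be constructed in time $K^{O(1)}$, and the following hold.*

*(i) If the problem is hiding, then $\beta(\mathcal G)\le3\theta/K^2$.*

*(ii) If the set of all valid triples leaks, there is a polymatroid $h$ with*

$$h(x|\mathcal N(x))\ge1\ \text{ for all }x,\qquad 0<h(V)\le K|P|(L\log_2K)^C. \tag{6}$$

*(iii) Each $S\subseteq V$ can be assigned a set $\mathcal T(S)$ of at most $n$ valid triples, with the following property. If $\mathcal F\subseteq2^V$ and $\bigcup_{S\in\mathcal F}\mathcal T(S)$ leaks, then some $h$ with $h(\emptyset)=0$ satisfies every inequality of the forms (1), (6) and $h(x|S)\ge0$ whose sets all belong to $\mathcal F$.*

*Proof of Lemma V.4.* The size bounds follow from $t=O(\log K)$ and $L\le K$.

*Proof of (i):* Let $h$ be a polymatroid with $h(V)=1$. Choose a layer $c$, a cell $b$, and color permutations $\pi_1,\dots,\pi_t$ uniformly and independently. Draw $(\lambda_1,\lambda_2)$ from $\mu_c$, and let $\sigma$ be a coloring fixed for this triple by Lemma V.2(a).

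For each cell $b'$, let $Q_{b'}$ consist of the agents of group $(c,b')$ whose claims all have the form $(a,w,\pi_a(\sigma(w)))$. These agents are pairwise compatible. A random permutation makes the coloring of an edge uniform over its six possibilities. Hence every agent belongs to $Q_b$ with probability exactly $1/\theta$.

For $j=1,2$ and $c'\in[q]$, let $Y_j(c')$ consist of the agents $y$ in layer $c'$ such that:

- $b_{3-j}(y)\ne b_{3-j}$; and
- every claim in $\tau_j(y)$ has the form $(a,w,\pi_a(E(\lambda_j)_w))$.

Every member of $Q_b$ observes $N=\bigcup_j\bigcup_{c'<c}Y_j(c')$, as well as the earlier members of $Q_b$. Also, $Y_1(c)\cup Y_2(c)$ contains $Q_{b'}$ for every $b'\ne b$. By the chain rule and (3),

$$\begin{aligned}
\sum_{x\in Q_b}h(x|\mathcal N(x))&\le h(Q_b|N)\\
&\le h\Big(Q_b\,\Big|\bigcup_{b'\ne b}Q_{b'}\Big)+\sum_{j=1}^2h\Big(Y_j(c)\,\Big|\bigcup_{c'<c}Y_j(c')\Big).
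\end{aligned}$$

By (2), the average of the first term over $b$ is at most $1/K^2$. The sequence $Y_j(1),\dots,Y_j(q)$ depends only on $\lambda_j$, $b$ and the permutations. Since the problem is hiding, $c$ is uniform given these data. By (2) again, each remaining term has expectation at most $1/q$. Taking expectations proves (i).

*Proof of (ii):* We apply Lemma III.1 in two stages.

*Stage 1: rows and columns.* Let $j\in\{1,2\}$, let $F$ be a set of claims about $W_j$, and let $F^a$ be those with first entry $a$. We use three notions.

- $F^a$ *fits* $(\lambda,\pi)$ if it gives a color other than $\pi(E(\lambda)_w)$ to at most $1/20$ of the vertices $w\in W_j$.
- $F^a$ is *sharp* if it gives exactly one color to at least $19/20$ of $W_j$.
- $F$ *suspects* $c$ if, for more than $t/3$ indices $a$, $F^a$ fits some $(\lambda,\pi)$ with $c\in\Lambda_j(\lambda)$.

If $F$ suspects $c$, so does every subset of $F$. If a sharp set fits both $(\lambda,\pi)$ and $(\lambda',\pi)$, the two codewords agree on at least $17/20$ of their positions, so $\lambda=\lambda'$. Thus a sharp set fits at most six pairs.

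For $k\in[K]$, let $F_{j,k}(S)$ be the union of $\tau_j(y)$ over $y\in S$ with $b_j(y)=k$. Set $w_j(x,S)=1$ if $F_{j,b_j(x)}(S)$ suspects $c(x)$ and does not clash with $\tau_j(x)$. Otherwise set $w_j(x,S)=0$. This quantity is nonincreasing in $S$. It depends on $x$ only through the *$j$-type* $(b_j(x),c(x),p(x),\tau_j(x))$.

Let $\psi_{j,k}(S)$ count the distinct $j$-types of agents $x\in S$ with $b_j(x)=k$ and $w_j(x,S)=1$. We claim that

$$\psi_{j,k}(S)\le6tL|P|. \tag{7}$$

Write $F=F_{j,k}(S)$. The claims of a counted type belong to $F$ and do not clash with it. So at most one type is counted for each layer and walk, and its claims concern only uniquely colored vertices.

If at least $t/3$ of the sets $F^a$ are not sharp, Lemma V.2(c) and (5) bound the count by $qK^{-12}|P|$. Otherwise, every suspected layer lies in the list of a share fitted by a sharp $F^a$. There are at most $6tL$ such layers. This proves (7).

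Give $x$ the signature $\tau_j(x)$ if $b_j(x)=k$, and the empty signature otherwise. Agents of the second kind have marginal zero. A silent agent of the first kind has

$$\psi_{j,k}(x|S)=w_j(x,S)\cdot\mathbf 1[\text{no member of }S\text{ has the }j\text{-type of }x], \tag{8}$$

which is nonnegative and nonincreasing in $S$. Lemma III.1, with $H=0$, $M=6tL|P|$ and $u=3t|W|$, gives a polymatroid $h_{j,k}$. From now on let $H=\sum_{j,k}h_{j,k}$, so that

$$H(V)\le36KtL(3t|W|)^2|P|. \tag{9}$$

This stage used only the sizes of the lists.

*Stage 2: the remaining agents.* Let $\psi(S)$ count the agents $x\in S$ that are compatible with all of $S$ and have $w_1(x,S)=w_2(x,S)=0$. We claim that

$$\psi(S)\le K^{-8}|P|. \tag{10}$$

Fix a group $(c,b)$, and let $Q$ be its members in $S$ that are compatible with all of $S$. They have distinct walks, and their claims define partial colorings $\sigma_1,\dots,\sigma_t$ of $T_c$.

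Suppose $|Q|>K^{-12}|P|$. By (5), more than $2t/3$ of these colorings satisfy the hypothesis of Lemma V.2(b). For each such $\sigma_a$, fix a valid triple $(\lambda_1,\lambda_2,c)$ and a permutation $\pi$ given by that lemma. By compatibility, $F^a_{j,b_j}(S)$ does not contradict $\sigma_a$. It therefore fits $(\lambda_j,\pi)$, for both $j=1,2$.

Each of these triples has $c\in\Lambda_j(\lambda_j)$ for some $j$, and one value of $j$ serves more than $t/3$ indices. For that $j$, we have $w_j(x,S)=1$ for every $x\in Q$, so the group contributes nothing to $\psi(S)$. Thus each of the $K^4$ groups contributes at most $K^{-12}|P|$, proving (10).

Now let the signature of $x$ be the set of its claims, each tagged with its group. Here $u=3t|W|K^4$. Since every agent makes a claim, the signature of $S$ determines which groups $S$ meets. It also determines which agents are compatible with all of $S$, and all values $w_j(\cdot,S)$.

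Let $x$ be silent for $S$ with these signatures. It is then silent for all the signatures of Stage 1, so $H(x|S)$ is the sum of (8) over $j=1,2$ with $k=b_j(x)$. If $x$ is incompatible with some member of $S$, then $\psi(x|S)=0$. Otherwise no member of $S$ has both its layer and its walk. In that case $H(x|S)=w_1(x,S)+w_2(x,S)$, and $\psi(x|S)$ is the indicator that this sum vanishes. In both cases,

$$(H+\psi)(x|S)=\max\{H(x|S),\ \mathbf 1[x\text{ is compatible with all of }S]\}. \tag{11}$$

The right side is nonnegative and nonincreasing in $S$. By (10), Lemma III.1 applies with $M=K^{-8}|P|\ge1$. It gives a polymatroid $h$ with

$$0<h(V)\le H(V)+27t^2|W|^2|P|.$$

Together with (9), this is the bound on $h(V)$ in (6). Finally, $h(x|\mathcal N(x))\ge1$ follows from (11) if $x$ is silent for $\mathcal N(x)$, and from Lemma III.1(ii) otherwise.

*Proof of (iii):* Let $\mathcal T(S)$ consist of the at most $K^4t\le n$ triples fixed in the proof of (10). They were chosen without reference to the lists. Run the construction with lists witnessing that $\bigcup_{S\in\mathcal F}\mathcal T(S)$ leaks. Stage 1 and (11) hold unchanged, and (10) holds for every $S\in\mathcal F$. The last sentence of Lemma III.1 completes the proof. ■

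It remains to encode a PSPACE-complete problem as a sharing problem.

*Proof of Theorem V.3.* Membership follows from Proposition IV.3 and $\gamma\ge1/(n+1)$.

For hardness, take a quantified 3-CNF formula, padded to have $m$ variables and at most $m$ clauses, with $m$ large. Let $K=m^{C'}$, where the constant $C'$ is chosen below. Let $\mathbb F$ be a prime field of size between $q+2$ and $2q+4$. Identify $[q]$ with a subset of $\mathbb F\setminus\{0,1\}$.

*Arithmetization.* Following [10], [11], let $\Phi_0$ be the product of the cubic polynomials expressing the clauses. Eliminate the quantifiers from the inside out, linearizing in each of the $m$ variables before each elimination. This gives polynomials $\Phi_0,\dots,\Phi_\ell$, with $\ell=m(m+1)$, satisfying

$$\Phi_i(z)=G_i\big(z,\Phi_{i-1}(z^{i,0}),\Phi_{i-1}(z^{i,1})\big). \tag{12}$$

Here step $i$ acts on one variable $z_k$, and $z^{i,s}$ is $z$ with that variable set to $s$. The function $G_i(z,y_0,y_1)$ is $(1-z_k)y_0+z_ky_1$ for linearization, $y_0y_1$ for $\forall$, and $1-(1-y_0)(1-y_1)$ for $\exists$.

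Linearization does not increase degree, and quantifiers act on multilinear polynomials. Hence all total degrees are at most $3m$. The polynomial $\Phi_\ell$ is constant and equals the truth value of the formula.

*Shares.* A share $\lambda$ lists, for $0\le i\le\ell$, a curve $\xi_i:\mathbb F\to\mathbb F^m$ of degree at most $2$ and a univariate polynomial $r_i$ of degree at most $6m$. It is *well formed* if $r_0=\Phi_0\circ\xi_0$ and $r_\ell=1$ as polynomials.

A share $\lambda'=(\xi'_i,r'_i)_i$ *supports* $\lambda$ at $c$ if, for every $i\ge1$,

$$\xi'_{i-1}(s)=\xi_i(c)^{i,s}\quad(s=0,1),\qquad r_i(c)=G_i\big(\xi_i(c),r'_{i-1}(0),r'_{i-1}(1)\big).$$

The circuit $R_c$ accepts two well-formed shares if each supports the other at $c$. We may take $L=(m\log K)^{O(1)}$ with $L\ge6m$, where the exponent is absolute. Choose $C'$ so that, for large $m$,

$$4(L\log_2K)^C<\sqrt K. \tag{13}$$

*True formulas give hiding problems.* Given $c$, draw independent uniform points $z_0,\dots,z_\ell,z'_0,\dots,z'_\ell\in\mathbb F^m$. Define $\xi_i$ by interpolation from

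$$\xi_i(c)=z_i,\qquad \xi_i(s)=(z'_{i+1})^{i+1,s}\quad(s=0,1).$$

For $i=\ell$, use $\xi_\ell(0)=\xi_\ell(1)=0$ instead. Define $\xi'_i$ symmetrically, and put $r_i=\Phi_i\circ\xi_i$ and $r'_i=\Phi_i\circ\xi'_i$. By (12), $R_c$ accepts these shares.

Condition on all the points $z'_i$. The curves $\xi_i$ are then independent, and each is uniform among the curves of degree at most $2$ with its prescribed values at $0$ and $1$. This distribution does not depend on $c$. The same holds for the other share, so the problem is hiding.

*False formulas give leaking problems.* Now $\Phi_\ell=0$. Every well-formed share $\lambda$ has a least index $i(\lambda)\ge1$ with $r_i\ne\Phi_i\circ\xi_i$. Let both lists of $\lambda$ consist of the roots in $[q]$ of this difference. There are at most $6m$ of them. Give all other strings empty lists.

Consider a valid triple with shares $\lambda,\lambda'$, named so that $i=i(\lambda)\le i(\lambda')$. Then $r'_{i-1}=\Phi_{i-1}\circ\xi'_{i-1}$. The support condition and (12) give $r_i(c)=\Phi_i(\xi_i(c))$, so $c$ is in the list of $\lambda$.

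*The gap.* Put $\nu=K^2/(4\theta)$. If the formula is true, Lemmas IV.1 and V.4(i) give $1/\gamma\le1+3\theta/K^2\le1/\nu$. If it is false, Lemmas IV.1 and V.4(ii), together with (13), give

$$\gamma\le\frac{h(V)}n\le\frac{K(L\log_2K)^C}{\theta}<\frac{\nu}{\sqrt K}\le\nu\,n^{-1/(2C)}.$$

The theorem follows with $\varepsilon=1/(2C)$. ■

Worst-case functions need only $2n$ elements [4, Corollary VI.1]. Theorem V.3 shows that they may still be hard to describe. Consider any format of polynomial size that guarantees a polymatroid and allows efficient evaluation. Unless $\mathrm{NP}=\mathrm{PSPACE}$, that format cannot supply an instance within a factor $n^\varepsilon$ of the worst case on every graph, since such instances would certify false quantified formulas.

## VI. Further Lower Bounds

We give two further applications of the constructions above.

### A. Size of Relaxations

A natural way to shrink (4) is to keep only the constraints that matter for the graph at hand. The next result holds however those constraints are chosen.

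**Theorem VI.1.** *There are a constant $\varepsilon>0$ and an infinite sequence of information graphs, constructible in time polynomial in their size, with the following property. Any program obtained from (4) by deleting all but at most $2^{n^\varepsilon}$ submodularity rows is unbounded or has optimum at least $n^\varepsilon/\gamma(\mathcal G)$.*

*Proof.* Take $K=m^{C'}$ and $\mathbb F$ as before. Let shares be vectors in $\mathbb F^{2m}$, and let $R_c$ accept when

$$\lambda_2-\lambda_1=(1,c,\dots,c^{2m-1}).$$

We may take $2m\le L=(m\log K)^{O(1)}$ and choose $C'$ to satisfy (13). Drawing $\lambda_1$ uniformly shows that the problem is hiding. Hence $1/\gamma\le4\theta/K^2$.

We claim that every set of fewer than $2^m$ valid triples leaks. View the triples as edges of a bipartite graph on the shares, labeled by $c$. The edges at a vertex have distinct labels.

Suppose a nonempty subgraph has minimum degree at least $2m$. From one of its vertices there are at least $(2m)!/m!$ walks of length $m$ with distinct labels. Any $2m$ of the vectors $(1,c,\dots,c^{2m-1})$ are linearly independent, so the endpoint of such a walk determines its set of labels. Each endpoint is therefore reached at most $m!$ times. The subgraph has at least $\binom{2m}{m}\ge2^m$ vertices on one side, and so at least $2^m$ edges, a contradiction.

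We can thus repeatedly delete a vertex of degree less than $2m$, recording the labels of its remaining edges as its list. This proves the claim.

Now suppose that at most $2^{m/2}$ submodularity rows are kept, and identify $B$ with $V$. For each kept pair $(S,T)$, write the inequality for $(S\cap B,T\cap B)$ as a sum of at most $n^2$ elementary inequalities. Let $\mathcal F$ contain all their sets, together with $V$ and all sets $V\setminus\{x\}$, $\mathcal N(x)$ and $\mathcal N(x)+x$.

Since $n=m^{O(1)}$, we have $n|\mathcal F|<2^m$ for large $m$. Lemma V.4(iii) gives a function $h$ for which

$$v_S=\frac{h(S\cap B)+|S\cap A|}{h(V)}$$

satisfies every remaining row of (4). By (6) and (13), its objective value is $n/h(V)>\sqrt K/\gamma$. Since $n\le m^{CC'}$, any sufficiently small $\varepsilon$ works. ■

### B. Nearly Linear Approximation Factors

Since $1/(n+1)\le\gamma\le1$, approximation within $n+1$ is trivial. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves this exponent.

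**Theorem VI.2.** *For every fixed $\eta\in(0,1)$, approximating $\gamma(\mathcal G)$ within $n^{1-\eta}$ is NP-hard.*

*Proof.* Take an undirected graph on $m$ vertices with chromatic number $\chi$. By Lovász's bound on fractional covers [18] and duality, there are vertex weights $z\ge0$ of total at least $\chi/(1+\ln m)$ such that each independent set has weight at most $1$.

Let the agents be the $n=m^k$ tuples of $k$ vertices, where $k=\lceil5/\eta\rceil$, and put $z(x)=\prod_az(x_a)\le1$. Two tuples *conflict* if they are adjacent in some coordinate. Fix an order, and let each agent observe all earlier agents that do not conflict with it. Products of color classes partition the agents into $\chi^k$ cliques, so (2) gives $\beta\le\chi^k$.

Let $\psi(S)$ be the total weight of the members of $S$ that conflict with no member of $S$. These lie in a product of independent sets, so $\psi\le1$. Use the signatures $\tau(x)=\{(a,x_a):a\in[k]\}$. A silent $x$ has marginal $z(x)$ if it conflicts with no member of $S$, and zero otherwise.

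Lemma III.1, with $H=0$ and $M=1$, gives a polymatroid with $h(x|\mathcal N(x))\ge z(x)$ and $h(V)\le3k^2m^2$. By Lemma IV.1,

$$\frac{\chi^k}{3k^2m^2(1+\ln m)^k}\le\frac1{\gamma(\mathcal G)}\le2\chi^k.$$

Approximating $\gamma$ within $n^{1-\eta}$ therefore approximates $\chi$ within $m^{1-\eta}(6k^2m^2)^{1/k}(1+\ln m)$. For large $m$ this is at most $m^{1-\eta/2}$, and such an approximation is NP-hard by Zuckerman's theorem [19]. ■

## VII. Conclusions

On general information graphs, approximating the worst-case ratio of the distributed greedy strategy is PSPACE-complete for factors from $1+1/\mathrm{poly}(n)$ up to $n^\varepsilon$. On explicit graphs, the program of [4] needs more than $2^{n^\varepsilon}$ of its constraints even to reach an error below $n^\varepsilon$. For the larger factor $n^{1-\eta}$ we proved only NP-hardness, and we do not know whether PSPACE-hardness extends that far. Our results concern the full class of monotone submodular objectives, and do not address restricted classes of objectives or of graphs.
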